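\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\begin{center}
\textbf{\large Cooperation without kinship: A sharp rule for neutral role switching in a saturated habitat}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}

This paper asks whether switching between the roles of donor and receiver can make altruism spread when the switching is blind to strategies and no assortment is assumed. We use the mortality payoffs of Argasinski and Rudnicki: a warning lowers the receiver's mortality by $B$ and raises the donor's mortality from zero to $C$. The habitat is saturated, so every death is followed at once by a birth. Rare, short-lived groups are formed at random. The roles in a group follow a schedule, which depends neither on strategies nor on deaths and may leave some threats unspotted. For an infinite panmictic population with cooperator frequency $0<g<1$ and groups of at least four, we prove that some schedule makes cooperators increase if and only if $0<C<gB$. Thus the frequency takes the place of relatedness in Hamilton's rule, and costly help can be favored although free help is exactly neutral. No schedule works in groups of two. In Wright's island model, costly help dies out at every strength of selection if the roles are redrawn at each threat. Yet for every relatedness $0<r<1$ and all $0<C<B$, some schedule carries cooperators from any positive frequency to fixation, provided that demes are large and groups are rare enough. With the same provisos, some schedule favors their fixation in a finite well-mixed population, where groups form with negative assortment. In both cases the bound $C<B$ is sharp for schedules that stay fixed as the size grows.

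\bigskip
\noindent\textbf{List of important symbols:}

\smallskip
\begin{tabular}{ll}
$g$ & frequency of cooperators\\
$d$ & mortality of an unwarned receiver\\
$B$, $C$ & benefit of the receiver and cost of the donor\\
$n$ & number of places in a group\\
$z_i$ & strategy in place $i$ (1 for a cooperator, 0 for a noncooperator)\\
$\tau_{ji}$ & intensity of threats to place $i$ spotted from place $j$\\
$\tau_{0i}$ & intensity of threats to place $i$ spotted by nobody\\
$G(g)=g(1-g)s(g)$ & expected gain of cooperators in one group\\
$M$, $m$, $r$ & deme size, migration probability and relatedness\\
$\varepsilon$ & rate at which groups form in a deme\\
$\rho_C$, $\rho_N$ & fixation probabilities of one cooperator and of one noncooperator
\end{tabular}

\section{Introduction}

Hamilton's rule $C<rB$ \cite{H64} ties the spread of altruism to assortment: help must reach cooperators more often than it reaches the others. In particular, costly help given only to others is lost in groups formed at random \cite{H75}. How far such conclusions extend, when $B$ and $C$ are the measurable effects of a single act, is a long-running question \cite{VV}.

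Argasinski and Rudnicki \cite{AR} pointed to an assumption that usually goes unmentioned. In the classical theory, the roles of donor and receiver are drawn afresh at every interaction. In nature they may persist and change by a process of their own, as when animals move between the border and the interior of a habitat. Those authors showed that the two strategies then acquire different distributions of roles, which adds a third term to the rule for cooperation. They also found that cooperators can win without positive assortment. That finding needs switching rates that differ between the strategies. The probabilities of being helped are prescribed in their model, and they list an explicit mechanism of assortment as a task for future work.

This leaves open whether role dynamics can be a cause of cooperation in its own right. Can \emph{neutral} switching make cooperators win when no assortment is put into the model, and for which costs and benefits? With prescribed probabilities of help it cannot, because a cooperator then does no better than a noncooperator in either role. We show that the answer changes once the model records who helps whom, and we find the exact boundary.

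Several other routes to cooperation in random groups are known. The group may last for several generations of local reproduction \cite{FZ}, or mating in it may be biparental \cite{FS}. A helper may need a partner who cannot be replaced, as in partnership and survival games \cite{ES,WN}; these models are the closest to ours in spirit. Help may also travel around a cycle of conditional cooperators \cite{BR}. In our panmictic model reproduction is clonal, behavior is unconditional, and a dead partner is immediately replaced by an unrelated individual.

A schedule of roles can also be viewed as a directed temporal interaction network that differs from the replacement network. Networks of these kinds have been analyzed under weak selection \cite{OPN,SAP,SMP,MML}. The effect found here vanishes in that approximation.

\section{Goals of the paper}

\subsection{Preliminary results: the null model in a saturated habitat}

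We first let the roles be drawn anew at every threat, and let kinship arise from limited dispersal. Under weak selection, competition between relatives is known to cancel the benefit of helping them \cite{T92,TI}. We show that for mortality payoffs this holds at every strength of selection (Theorem 1). Any later success of cooperators is therefore due to the dynamics of roles.

\subsection{Main result: the exact range of neutral role switching}

We then allow arbitrary neutral schedules in rare random groups. In a panmictic population, and for groups of at least four, a schedule that favors cooperators exists exactly when $0<C<gB$ (Theorem 2). Theorem 3 lists cases in which scheduling fails. Theorems 4 and 5 treat large demes and large finite populations, where the condition on a positive cost becomes $C<B$ and cooperators may start from rarity.

\subsection{Methods}

Costs and benefits are counterfactual differences in mortality, as in \cite{AR}. Vacancies are filled by a lottery among newborns, a simple form of the nest site lottery \cite{AB}. The impossibility result comes from a monotonicity property of the joint distribution of strategies, of the type used in Holley's inequality \cite{Ho}. The converse comes from an explicit schedule for four places. All proofs are in the appendices.

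\section{Part one, preliminary results: roles drawn anew at every threat}

A threat endangers a receiver and may be spotted by a donor. A cooperating donor gives a warning and a noncooperating donor stays silent. Per unit intensity of threats, the mortalities are
\[
\begin{array}{l|cc}
 & \text{donor} & \text{receiver}\\ \hline
\text{silence} & 0 & d\\
\text{warning} & C & d-B
\end{array}
\qquad 0<B\le d,\quad C\ge 0 .
\]
The receiver is passive, so its own strategy does not affect its mortality. These are the payoffs of \cite{AR}, with the simplification, also used there, that a silent donor runs no risk. Every individual occupies a nest site. When it dies, the site passes at once to a clonal offspring of a random parent.

In an infinite panmictic population the parent is drawn from the whole population. If a new donor and a new receiver are drawn for each threat, at intensity $\tau>0$ per individual, then $\dot g=-\tau Cg(1-g)$.

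To introduce kinship, divide the population into infinitely many demes of $M\ge2$ sites. The parent is drawn from the whole population with probability $m<1$, and otherwise from the other $M-1$ members of the deme. If $k$ of those members cooperate, the newborn is a cooperator with probability
\begin{equation}
\pi_k=\frac{k+\theta g}{M-1+\theta},\qquad\text{where}\quad \theta=\frac{(M-1)m}{1-m}. \label{lottery}
\end{equation}
Under neutrality, two members of a deme have relatedness $r=1/(1+\theta)$. We call the case $m>0$ the \emph{island model}. A single deme with $m=0$ is a \emph{finite well-mixed population}.

Let the background mortality be $1$, and draw the donor and the receiver of each threat at random from one deme. An individual with $k$ cooperating neighbors then has mortality
\begin{equation}
\delta_k=1+\tau\Big(d-\frac{Bk}{M-1}\Big) \label{null}
\end{equation}
if it is a noncooperator, and $\delta_k+\tau C$ if it is a cooperator.

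\bigskip
\noindent THEOREM 1

\emph{Let $C>0$, and let the roles be drawn anew at every threat. For all values of the other parameters:}

\emph{a) In the island model, $g(t)\to0$ whenever $g(0)<1$.}

\emph{b) In the finite well-mixed population, $\rho_C<1/M<\rho_N$.}

\smallskip
Proof in Appendix 1.
\bigskip

Thus, in this habitat, neither a large benefit nor a high relatedness can save a cooperator whose roles have no memory.

\section{Part two, main results: groups with a schedule of roles}

\subsection{Why the order of roles matters}

Who can warn whom depends on where the individuals are and on where the danger comes from. Both may follow a routine. Then the same few sites are linked by a sequence of threats, and each death changes the donor who will face a later threat. We attach the roles to places, so a newborn takes over the remaining duties of the individual it replaces.

\subsection{Derivation of the selection dynamics}

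A \emph{group} consists of $n$ nest sites drawn at random and numbered as places $1,\dots,n$. A \emph{schedule} is a finite sequence of stages. Each stage has a duration and constant intensities $\tau_{ji}\ge0$ of threats with donor $j$ and receiver $i\ne j$. The index $j=0$ stands for threats that nobody spots. The occupant of place $i$ dies at the rate
\begin{equation}
\mu_i(z)=\tau_{0i}d+\sum_{j\ge1,\ j\ne i}\tau_{ji}(d-Bz_j)+Cz_i\sum_{l\ne i}\tau_{il}. \label{mort}
\end{equation}
The group dissolves when the schedule ends.

The schedule may be random, provided that its total intensity $\int\sum_{j,i}\tau_{ji}\,dt$ is bounded and that it is drawn independently of the strategies and of the deaths. This is what we mean by neutral switching. It includes roles that switch at constant rates during a fixed period. A schedule \emph{contains help} if, with positive probability, some $\tau_{ji}$ with $j\ge1$ is positive for a positive time.

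Consider first the infinite panmictic population. Groups are rare and short-lived, so $g$ is constant during a schedule. The initial $z_i$ are independent and equal $1$ with probability $g$, and so does the strategy of every newborn. Put
\begin{equation}
G(g)=\E\sum_{i=1}^n z_i(\text{end})-ng .
\end{equation}
This function is smooth on $[0,1]$ and vanishes at both ends. Deaths outside the groups are neutral, so after a change of timescale the selection dynamics is
\begin{equation}
\dot g=G(g)=g(1-g)s(g). \label{sel}
\end{equation}
By (\ref{mort}), a cooperator always dies at least as fast as a noncooperator would in the same place with the same partners.

\subsection{An example with three places}

Write $[j\to i,t]$ for a stage of length $t$ in which $\tau_{ji}=1$ and all other intensities are zero. Take $B=d=1$, a small cost $C$, and $T=C^{-1/2}$, $L=C^{-2}$. Use the schedule
\[
[2\to1,L],\ [3\to1,L],\quad [1\to2,T],\ [2\to3,T],\ [3\to1,T],\quad [0\to2,L],\ [0\to3,L].
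\]
Fix $0<g<1$. As $C\to0$, the following description holds with probability tending to one.

The two long watches kill cooperators in places 2 and 3 until both places hold noncooperators. Place 1 still holds a cooperator with probability $g$. In each of the next three stages the donor survives, and the receiver is replaced exactly when the donor is silent.

A cooperator in place 1 keeps the noncooperator in place 2 alive. The latter lets the occupant of place 3 die, and the successor is a cooperator with probability $g$. A noncooperator in place 1 lets place 2 be refilled. With probability $g$ the newcomer cooperates and keeps the noncooperator in place 3 alive. Hence the occupant of place 1 is saved with probability $g$ if it cooperates, and with probability $g(1-g)$ if it does not.

The last two stages return places 2 and 3 to the population frequency. Therefore
\[
G(g)\longrightarrow g(1-g)\,[\,g-g(1-g)\,]=g^3(1-g)>0 .
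\]
At $g=3/4$ the gain is about $0.105$ cooperators per group. The mechanism runs on the shortage of cooperators among long-serving donors, which is the state distribution asymmetry of \cite{AR}.

\section{When can the cooperative strategy win?}

\subsection{Main result: the sharp rule for cooperation under neutral switching}

\noindent THEOREM 2

\emph{Consider the panmictic model (\ref{sel}) with groups of any fixed size $n\ge4$, and let $0<g<1$. A schedule with $G(g)>0$ exists if and only if}
\begin{equation}
0<C<gB. \label{rule}
\end{equation}
\emph{More precisely:}

\emph{a) If $C=0$, then $G\equiv0$ for every schedule and every $n$.}

\emph{b) If $gB\le C$, then for every schedule and every $n$, each place holds a cooperator with probability at most $g$ at all times. If the schedule contains help, then $G(g)<0$.}

\emph{c) If $0<C/B<g_0<g_1<1$, then one deterministic schedule for four places has $G>0$ on all of $[g_0,g_1]$. Every solution with $g(0)\ge g_0$ then eventually stays above $g_1$.}

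\smallskip
Proof in Appendices 2 and 3.
\bigskip

The threshold does not depend on $d$, and groups larger than four do not lower it. Parts a) and b) remain true with any extra mortality that is independent of the strategies, including a risk for silent donors, since it can be absorbed into $\tau_{0i}$. Part c) is a strict inequality on a compact interval, so it survives a sufficiently small mortality of this kind.

In a panmictic population, $g$ is the probability that a random receiver carries the cooperative gene. Hence $C<gB$ is Hamilton's rule with identity by state in place of identity by descent. Appendix 2 of \cite{AR} discusses this version as a common mistake, since it does not ensure the spread of altruism. Theorem 2 gives it an exact meaning: for a positive cost, it is necessary under every neutral schedule and sufficient under some.

\subsection{Cases in which scheduling fails}

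\noindent THEOREM 3

\emph{Consider the panmictic model with $C>0$.}

\emph{a) If $n=2$, then $G\le0$ for every schedule.}

\emph{b) If no place is guarded by a donor at or after the time when it first acts as a donor, then $G\le0$.}

\emph{c) Fix $d$ and a schedule that contains help, and replace $(B,C)$ by $(wB,wC)$. Then $s<0$ on $[0,1]$ for all sufficiently small $w>0$.}

\emph{d) Every schedule that contains help has $s(1)<0$.}

\smallskip
Proof in Appendix 4.
\bigskip

Thus a direct exchange between two partners is never enough, and the example of Section 4.3 has the smallest possible group. Some donor must later become a receiver, and an expansion for small $B$ and $C$ cannot detect the effect. By Theorem 2b) and Theorem 3d), cooperators can neither invade nor fix in an infinite panmictic population. Both restrictions disappear when the local frequency fluctuates.

\subsection{The kin selection case}

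Return to the island model with background mortality $1$, and let all threats now occur in groups. In each deme, at rate $\varepsilon$, an ordered set of $n$ distinct sites is drawn uniformly and goes through the schedule. The schedule is instantaneous on the timescale of background deaths. All vacancies are filled according to (\ref{lottery}). When we vary $M$, we adjust $m$ so that $r$ stays fixed.

\bigskip
\noindent THEOREM 4

\emph{Let $0<r<1$ and $C>0$.}

\emph{a) If $C<B$, there is a schedule for four places with the following property. For every sufficiently large $M$, and all sufficiently small $\varepsilon>0$ (depending on $M$), we have $g(t)\to1$ from every initial state with $g(0)>0$.}

\emph{b) If $C\ge B$, fix any schedule that contains help. For every sufficiently large $M$, and all sufficiently small $\varepsilon>0$, we have $g(t)\to0$ from every initial state with $g(0)<1$.}

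\smallskip
Proof in Appendix 5.
\bigskip

Relatedness does not appear in the threshold. It affects only the choice of the schedule and the required sizes of $M$ and $\varepsilon$. In particular, cooperators can fix when $rB$ is far below $C$.

\subsection{Case of negative assortment}

Now run the same process in a single deme with $m=0$. When there are $k$ cooperators, a newly drawn partner of a cooperator cooperates with probability $(k-1)/(M-1)$. For the partner of a noncooperator this probability is $k/(M-1)$. So groups form with negative assortment. We use the criterion of \cite{NSTF}, which compares fixation probabilities with the neutral value $1/M$.

\bigskip
\noindent THEOREM 5

\emph{Let $C>0$. If $C<B$, there is a schedule for four places such that}
\[
\rho_N<\frac1M<\rho_C
\]
\emph{for every sufficiently large $M$ and all sufficiently small $\varepsilon>0$ (depending on $M$). If $C\ge B$, then every fixed schedule that contains help gives the opposite strict inequalities in the same regime.}

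\smallskip
Proof in Appendix 6.

\section{Discussion}

\subsection{Main result: what neutral role dynamics can achieve}

Argasinski and Rudnicki \cite{AR} argued that the dynamics of roles belongs in the rule for cooperation. In a saturated habitat it can decide the outcome. Under the conditions of Theorem 4a), the same payoffs and the same relatedness give extinction when the roles are redrawn and fixation when they follow a suitable schedule. The strategies need not differ in mobility, and nobody has to recognize anybody.

The cost plays two parts. It harms the donor, but it also removes cooperators from certain places. Only after that does a rescue carry information, because saving an occupant and replacing it then have different outcomes on average. If the occupant is known to be a noncooperator, a warning lowers by $gB$ the rate at which a cooperator takes its place. The donor's own mortality rises by $C$ at the same time. Rule (\ref{rule}) compares these two rates.

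The schedule turns this information into a delayed return to the donor. In a lifetime account that return is a direct benefit, and the help given in the late stages is positively assorted. So there is no conflict with the regression form of Hamilton's rule \cite{VV}. The results do show that $B$, $C$ and $r$, measured per act, do not determine the direction of selection.

Mullon and Lehmann \cite{ML} found that weak selection is the most favorable regime for the invasion of altruism in a Moran island model, and suggested that this extends to other life cycles. With scheduled roles it need not, if weak selection means small $B$ and $C$. By Theorem 3c) and Lemma 2 below, the schedule of Theorem 4a) eliminates cooperators once $B$ and $C$ are scaled down far enough, again for large demes and rare groups.

\subsection{Limitations and future extensions}

Our positive results are existence theorems. The schedules are designed for the purpose, and near the threshold they are long and give a very small gain. We do not claim that any species follows them. The construction uses immediate replacement, safe silent donors and unspotted threats.

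We have not found the sharp threshold for groups of three, for silent donors at substantial risk, or for small demes with schedules tailored to their size. A further question is whether a favorable schedule can itself evolve, for example as an age-dependent division of labor.

\section*{Appendix 1: Proof of Theorem 1}

In a deme with $k$ cooperators, $k$ increases by one at the rate $(M-k)\delta_k\pi_k$ and decreases by one at the rate $k(\delta_{k-1}+\tau C)(1-\pi_{k-1})$. From (\ref{lottery}) and $m=\theta/(M-1+\theta)$,
\begin{equation}
(M-k)\pi_k-k(1-\pi_{k-1})=m(Mg-k). \label{drift}
\end{equation}
Put $\Phi(k)=\sum_{j=0}^{k-1}1/\delta_j$. The expected rate of change of $\Phi(k)$ is
\begin{equation}
m(Mg-k)-\tau C\,\frac{k(1-\pi_{k-1})}{\delta_{k-1}}, \label{Phi}
\end{equation}
where the last term is zero for $k=0$.

a) The first term of (\ref{Phi}) has mean zero over the demes. Since $1-\pi_{k-1}\ge m(1-g)$ and $\delta_{k-1}\le\delta_0$, the mean $\bar\Phi$ satisfies
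\[
\frac{d\bar\Phi}{dt}\le-\frac{\tau CmM}{\delta_0}\,g(1-g).
\]
Thus $g(1-g)$ is integrable over time. As $g(t)$ is Lipschitz, it tends to $0$ or to $1$. The limit $1$ would force $\bar\Phi\to\Phi(M)$. This is impossible, because $\bar\Phi$ starts below $\Phi(M)$ and does not increase.

b) For $m=0$, (\ref{Phi}) shows that $\Phi(k)$ is a bounded supermartingale. Stopping it at absorption gives
\[
\rho_C\le\frac{1/\delta_0}{\Phi(M)},\qquad \rho_N\ge\frac{1/\delta_{M-1}}{\Phi(M)} .
\]
The claim follows, since $\delta_k$ is strictly decreasing. End of the proof.

\section*{Appendix 2: Proof of Theorem 2 a) and b)}

By conditioning, we may assume that the schedule is deterministic. Let $\nu$ be the product distribution on $\{0,1\}^n$ with mean $g$ in every place. Write the distribution of $z(t)$ as $f\nu$, so that $f\equiv1$ at time zero. For a function $h$ on $\{0,1\}^n$ put
\[
\Delta_ih=h|_{z_i=0}-h|_{z_i=1},\qquad
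R_ih=g\,h|_{z_i=1}+(1-g)\,h|_{z_i=0}-h=(z_i-g)\Delta_ih .
\]
The forward equation is $\dot f=\sum_iR_i(\mu_if)=\sum_{j,i}\tau_{ji}A_{ji}f$, where
\begin{equation}
A_{0i}h=dR_ih,\qquad A_{ji}h=(d-Bz_j)R_ih-C(z_j-g)\,h|_{z_j=1}\quad(j\ge1). \label{A}
\end{equation}
The matrices $R_i$ and $A_{ji}$ have nonnegative off-diagonal entries. Moreover,
\begin{equation}
\E z_i-g=-g(1-g)\,\E_\nu\Delta_if,\qquad s(g)=-\sum_i\E_\nu\Delta_if(\text{end}). \label{sf}
\end{equation}

If $C=0$, then every $A_{ji}$ maps constants to zero. So $f\equiv1$ at all times, which proves a).

For b), we derive equations for the differences. Let $j\ge1$ and $f^1=f|_{z_j=1}$. From (\ref{A}),
\begin{align}
\Delta_lA_{ji}f&=A_{ji}\Delta_lf\qquad (l\ne i,j), \label{D1}\\
\Delta_iA_{ji}f&=-(d-Bz_j)\Delta_if-C(z_j-g)\,(\Delta_if)|_{z_j=1}, \label{D2}\\
\Delta_jA_{ji}f&=dR_i\Delta_jf+\big[Cf^1+BR_if^1\big]. \label{D3}
\end{align}
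For $j=0$, the first two equations hold with $B=C=0$. The bracket in (\ref{D3}) equals
\begin{equation}
\begin{cases}
Cf^1+B(1-g)\,(\Delta_if)|_{z_j=1} & \text{if } z_i=1,\\[2pt]
(C-gB)f^1+gB\,f^1|_{z_i=1} & \text{if } z_i=0.
\end{cases} \label{key}
\end{equation}
Suppose that $gB\le C$. Then all coefficients in (\ref{key}) are nonnegative. Hence, in every stage, the vector of all values of $f,\Delta_1f,\dots,\Delta_nf$ solves a linear system with nonnegative off-diagonal coefficients. This vector is nonnegative at time zero, so it stays nonnegative. By (\ref{sf}), $\E z_i\le g$ at all times.

In such a system, a coordinate that has become positive stays positive. In particular $f(1,\dots,1)>0$ at all times. Since $C\ge gB>0$, the first line of (\ref{key}) makes $\Delta_jf(1,\dots,1)$ positive in any stage with $\tau_{ji}>0$. Then (\ref{sf}) gives $s(g)<0$. End of the proof.

\section*{Appendix 3: Proof of Theorem 2 c)}

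We prove a stronger statement, which is also needed for Theorems 4 and 5.

\medskip
\noindent LEMMA 1

\emph{Let $0<C/B<g_0<g_1<1$ and $\Theta\ge0$. There is a deterministic schedule for four places such that $s>0$ on $[g_0,g_1]$ and}
\begin{equation}
\int_0^1s(g)\,g^\alpha(1-g)^\beta\,dg>0\qquad\text{\emph{for all }}\alpha,\beta\in[0,\Theta]. \label{int}
\end{equation}

\noindent\textbf{The schedule.} The parameters $a,J,T,K,L$ will be chosen in this order.
\begin{enumerate}
\item[(i)] $[2\to4,L]$.
\item[(ii)] $[1\to2,a]$.
\item[(iii)] $J$ rounds of $[3\to4,L]$, $[2\to3,1/T]$, $[3\to1,T]$.
\item[(iv)] $K$ rounds of $[0\to3,L]$, $[3\to1,1]$.
\item[(v)] $[0\to2,L]$, $[0\to3,L]$, $[0\to4,L]$.
\end{enumerate}
Step (ii) leaves a faint trace of $z_1$ in place 2, and step (iii) makes the survival of place 1 depend on that trace. Step (iv) gives more weight to high frequencies.

Fix $0<g<1$ and put $\kappa=C(1-g)$. While a place acts as a donor, its state passes from $1$ to $0$ at the rate $\kappa$ and never passes back. Let $Y$ and $Z$ be the values of $z_1$ and $z_2$ after step (ii). From then on place 1 is only a receiver, so it does not affect the other places. Given their paths, its occupant survives to the end with probability
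\[
\Pi=\exp\Big(-\int\tau_{31}(d-Bz_3)\,dt\Big).
\]
Otherwise the final occupant is a cooperator with probability $g$. Let $z_i'$ be the state of place $i$ before step (v). Then
\begin{equation}
G(g)=\E[(Y-g)\Pi]+e^{-dL}\sum_{i=2}^4(\E z_i'-g). \label{Gsplit}
\end{equation}

\noindent\textbf{The limit $L\to\infty$.} Keep the other parameters fixed. All mortalities are at most $d$, so $\frac{d}{dt}\E z_i=\E[\mu_i(g-z_i)]$ lies between $-d(1-g)$ and $dg$. If $\ell=O(L)$ is the length of the schedule, this and $0\le \E z_i'\le1$ give
\[
|\E z_i'-g|\le(1+d\ell)\min(g,1-g).
\]
So the last term of (\ref{Gsplit}), divided by $g(1-g)$, tends to zero uniformly. Also $\Pr(Y=1)=ge^{-\kappa a}$, which gives $\E|Y-g|\le(2+Ca)g(1-g)$. Hence $s$ is bounded uniformly in $L$.

Place 4 is never a donor, so places 1, 2, 3 form a Markov chain. For this chain, the stage $[j\to4,L]$ converges to setting $z_j=0$, and the stage $[0\to3,L]$ converges to redrawing $z_3$. The convergence is uniform for $g$ in compact subsets of $(0,1)$. Therefore $s$ converges, boundedly and locally uniformly on $(0,1)$, to
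\[
s_\infty(g)=\frac{\E[(Y-g)\Pi]}{g(1-g)},
\]
where the expectation refers to the limiting chain. We now work with that chain.

\medskip
\noindent\textbf{Step (ii).} We have
\begin{equation}
\E[Y-g]=-g(1-e^{-\kappa a})\ge-g(1-g)Ca. \label{loss}
\end{equation}
Place 2 starts this step in state $0$. With probability $1-g$, place 1 starts in state $0$ as well, and then $Z=1$ with probability $g(1-e^{-da})$. On the event $Y=1$, which has probability at most $g$, we have $z_1=1$ throughout the step, and $Z=1$ with probability $g(1-e^{-(d-B)a})$. On the remaining event $(Y-g)Z\le0$. Hence
\begin{equation}
\E[(Y-g)Z]\le g^2(1-g)\big(e^{-da}-e^{-(d-B)a}\big)\le-g^2(1-g)\,e^{-da}Ba. \label{signal}
\end{equation}

\noindent\textbf{Steps (iii) and (iv).} A stage $[3\to1,t]$ that begins with $z_3=y$ contributes to $\Pi$ a factor with mean $e^{-dt}(1+yH_t)$, where
\[
H_t=B\int_0^te^{(B-\kappa)u}\,du\ \ge\ Bt .
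\]
Indeed, $1+H_t=\E e^{B\min(t,\zeta)}$ for an exponential time $\zeta$ with rate $\kappa$, and $\kappa<B$. So every round of (iv) contributes an independent factor with mean $e^{-d}\omega(g)$, where $\omega(g)=1+gH_1$ is strictly increasing in $g$.

Let $I_q$ be the integral of $d-Bz_2$ over the stage $[2\to3,1/T]$ of round $q$ of (iii). Given the path of $z_2$, the rounds are independent, and this stage ends with $z_3=1$ with probability $g(1-e^{-I_q})$. Thus
\[
\E[\Pi\mid Y,Z]=e^{-d(JT+K)}\omega(g)^KV_Z,\qquad
V_y=\E\Big[\prod_{q=1}^J\big(1+gH_T(1-e^{-I_q})\big)\ \Big|\ Z=y\Big].
\]
If $Z=0$, every $I_q$ takes its largest value $d/T$. So $V_0=(1+gH_T(1-e^{-d/T}))^J$, and the ratio $\eta=V_1/V_0$ lies in $[0,1]$. If $Z=1$, then $z_2$ stays equal to $1$ in all rounds with probability at least $1-CJ/T$. Therefore
\[
\eta\le\lambda^J+\frac{CJ}{T},\qquad
\lambda=\frac{1+gH_T(1-e^{-(d-B)/T})}{1+gH_T(1-e^{-d/T})}.
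\]
The ratio $\lambda$ decreases with $gH_T$, and $gH_T\ge g_0BT$ for $g\ge g_0$. It follows that
\begin{equation}
\limsup_{T\to\infty}\ \sup_{g_0\le g<1}\eta\ \le\ \Big(\frac{1+g_0B(d-B)}{1+g_0Bd}\Big)^J. \label{eta}
\end{equation}

\noindent\textbf{Choice of the parameters.} Since $V_Z=V_0(1-(1-\eta)Z)$, inequalities (\ref{loss}) and (\ref{signal}) give, for every $0<g<1$,
\begin{equation}
s_\infty(g)\ \ge\ a\,e^{-d(JT+K)}\,\omega(g)^K\,V_0\,\big[(1-\eta)e^{-da}gB-C\big]. \label{final}
\end{equation}
Recall that $g_0B>C$. By (\ref{eta}), we can choose $a$ small, then $J$ large, then $T$ large, so that the bracket is at least some $\gamma>0$ on $[g_0,1)$. The bracket is at least $-C$ everywhere. Also $1\le V_0\le\bar V$, with $\bar V$ independent of $g$ and $K$.

Fix $g_2\in(g_1,1)$. For all $\alpha,\beta\in[0,\Theta]$, the integral in (\ref{int}) with $s_\infty$ in place of $s$ is at least
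\[
a\,e^{-d(JT+K)}\Big[\gamma\,(g_2-g_1)\big(g_1(1-g_2)\big)^{\Theta}\omega(g_1)^K-C\bar V\omega(g_0)^K\Big].
\]
Since $\omega(g_1)>\omega(g_0)$, this is positive for large $K$. Fix such a $K$. As $L\to\infty$, we have $s\to s_\infty$ uniformly on $[g_0,g_1]$ and $\int_0^1|s-s_\infty|\,dg\to0$. So both claims of the lemma hold for large $L$.

The statement about solutions in Theorem 2c) follows because (\ref{sel}) is a scalar equation. End of the proof.

\section*{Appendix 4: Proof of Theorem 3}

We again condition on the schedule.

a) Let $\kappa=C(1-g)$ and $b=d-(1-g)B\ge0$. Put
\[
u_i=g-\E z_i,\qquad y_1=\E[z_1(g-z_2)],\qquad y_2=\E[z_2(g-z_1)] .
\]
All four quantities start at zero, and $y_1-y_2=g(u_2-u_1)$. Using this identity, we find that a unit intensity $\tau_{12}$ contributes
\begin{align*}
\dot u_1&=\kappa\,\E z_1, & \dot u_2&=-du_2+By_1,\\
\dot y_1&=-(\kappa+d-B)y_1, & \dot y_2&=-by_2+gbu_1+g(1-g)Bu_2+\kappa\,\E[z_1z_2].
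\end{align*}
The contribution of $\tau_{02}$ is obtained by putting $B=C=0$. Those of $\tau_{21}$ and $\tau_{01}$ follow by symmetry. All off-diagonal coefficients and all forcing terms are nonnegative. Hence $u_1,u_2\ge0$ at all times.

b) Until place $i$ first acts as a donor, $z_i$ affects no mortality, so $\E z_i=g$. From then on the place is unguarded, so $\frac{d}{dt}\E z_i\le\tau_{0i}d\,(g-\E z_i)$. Thus $\E z_i\le g$.

c) The equations for $f$, and the formula for $s$ in (\ref{sf}), extend by continuity to all $g\in[0,1]$. Uniformly in $g$, we have $f=1+O(w)$ and $\Delta_jf=O(w)$. Put $\tau_j^{\rm in}=\sum_{l\ge0}\tau_{lj}$ and $\tau_j^{\rm out}=\sum_i\tau_{ji}$. Averaging (\ref{D1})--(\ref{D3}) with respect to $\nu$ gives
\[
\frac{d}{dt}\E_\nu\Delta_jf=-d\,\tau_j^{\rm in}\,\E_\nu\Delta_jf+wC\tau_j^{\rm out}+O(w^2).
\]
The error terms depend on the schedule only through the bound on its total intensity. After averaging over the schedule, $s=-cw+O(w^2)$ uniformly in $g$, with a constant $c>0$.

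d) At $g=1$ we have $f(1,\dots,1)=1$ at all times. By (\ref{D1})--(\ref{D3}), the numbers $v_j=\Delta_jf(1,\dots,1)$ satisfy
\[
\dot v_j=-\Big(d\tau_{0j}+(d-B)\sum_{l\ge1}\tau_{lj}\Big)v_j+C\tau_j^{\rm out},\qquad v_j(0)=0 .
\]
So $v_j\ge0$, and $v_j(\text{end})>0$ if $j$ is ever a donor. Now use $s(1)=-\sum_jv_j(\text{end})$. End of the proof.

\section*{Appendix 5: Proof of Theorem 4}

Fix $\theta=1/r-1>0$. Let $X_g$ have the beta distribution with parameters $\theta g+1$ and $\theta(1-g)+1$.

\medskip
\noindent LEMMA 2

\emph{Fix a schedule with $\E s(X_g)>0$ for all $g\in[0,1]$. For every large $M$ and all sufficiently small $\varepsilon>0$, the island model has $g(t)\to1$ whenever $g(0)>0$. If instead $\E s(X_g)<0$ for all $g\in[0,1]$, then in the same regime $g(t)\to0$ whenever $g(0)<1$.}
\medskip

Part a) of Theorem 4 follows from this and Lemma 1 with $\Theta=\theta$. In part b), Theorem 2b) gives $s<0$ on $(0,1)$, so the second case applies. It remains to prove Lemma 2.

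Put $\chi(x,g)=\min(x+g,\,2-x-g)$. If $x$ is random with mean $g$, then
\begin{equation}
\E\chi(x,g)\le2\min(g,1-g)\le4g(1-g). \label{chi}
\end{equation}

\noindent\textbf{One group in a large deme.} Let $G_M(k,g)$ be the expected gain of cooperators when a group forms in a deme with $k$ cooperators. Put $x=k/M$ and $h=1/M$. An initial state of the group with $p$ cooperators in given places has probability
\[
\frac{\prod_{i=0}^{p-1}(x-ih)\ \prod_{i=0}^{n-p-1}(1-x-ih)}{\prod_{i=0}^{n-1}(1-ih)} .
\]
When this group is later in state $z$, a newborn in place $i$ cooperates with probability
\[
\frac{x+h\big(\sum_{l\ne i}z_l-p+\theta g\big)}{1+h(\theta-1)} .
\]
Both expressions are smooth in $(x,g,h)\in[0,1]^2\times[0,1/(2n)]$. Inserting them in the linear forward equation defines a smooth function $F(x,g,h)$ on this set, with $G_M(k,g)=F(k/M,g,1/M)$. This also holds for a random schedule, because its total intensity is bounded.

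We have $F(x,g,0)=G(x)$ and $F(0,0,h)=F(1,1,h)=0$. So $\partial_hF$ is Lipschitz and vanishes when $(x,g)$ is $(0,0)$ or $(1,1)$. Integration in $h$ gives
\begin{equation}
|G_M(k,g)-G(x)|\le\frac{c_1}{M}\,\chi(x,g)\qquad(M\ge2n), \label{approx}
\end{equation}
with $c_1$ independent of $M$. This argument is valid for $\theta=0$ too.

\medskip
\noindent\textbf{The average over demes.} Let $Q_g$ be the generator of $k$ under background deaths alone, with $g$ held fixed. By detailed balance, its stationary distribution is the beta-binomial distribution
\[
b_g(k)=\binom Mk\frac{(\theta g)_k\,(\theta(1-g))_{M-k}}{(\theta)_M},
\]
where $(\cdot)_k$ is the rising factorial. Its mean is $Mg$. Put $\bar G(g)=\sum_kb_g(k)G_M(k,g)$. For $0<k<M$,
\[
b_g(k)\,x(1-x)=\frac{M-1}{M}\,(1-r)\,g(1-g)\,\Pr(S=k-1),
\]
where $S$, given $X_g$, is binomial with parameters $M-2$ and $X_g$. The function $s$ is Lipschitz, and $\E|(S+1)/M-X_g|\to0$ uniformly in $g$. With (\ref{chi}) and (\ref{approx}), this gives
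\[
\frac{\bar G(g)}{g(1-g)}\longrightarrow(1-r)\,\E s(X_g)\qquad\text{as }M\to\infty,
\]
uniformly on $(0,1)$. The limit is continuous on $[0,1]$. In the first case of the lemma, every large $M$ therefore has $\bar G(g)\ge c_2g(1-g)$ with $c_2>0$. Fix such an $M$.

\medskip
\noindent\textbf{The global dynamics.} Let $u=(u_0,\dots,u_M)$ be the row vector of frequencies of demes, so that $Mg=\sum_kku_k$. Let $P_g$ be the transition matrix of $k$ for one group. The population obeys
\[
\dot u=uQ_g+\varepsilon\,u(P_g-I).
\]
By (\ref{drift}), $M\dot g=\varepsilon\,uG_M(\cdot,g)$. We use the standard method of a perturbed Lyapunov function.

Since $\theta>0$, the generator $Q_g$ has exactly one closed class for every $g\in[0,1]$. So $\mathbf 1b_g-Q_g$ is invertible, and
\[
U_g=(\mathbf 1b_g-Q_g)^{-1}\big(G_M(\cdot,g)-\bar G(g)\mathbf 1\big)
\]
is smooth in $g$. It satisfies $b_gU_g=0$ and $Q_gU_g=\bar G(g)\mathbf 1-G_M(\cdot,g)$.

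The distributions $b_0$ and $b_1$ are concentrated at $k=0$ and $k=M$. Hence $U_g$, $G_M$ and $(P_g-I)U_g$ all vanish at $(k,g)=(0,0)$ and at $(M,1)$. They are Lipschitz in $g$, so each is bounded in absolute value by a constant times $\chi(k/M,g)$. By (\ref{chi}), their averages with respect to $u$ are $O(g(1-g))$, uniformly in $u$.

Put $\Psi=Mg+\varepsilon\,uU_g$. Then $\Psi=Mg+O(\varepsilon g(1-g))$, and
\[
\dot\Psi=\varepsilon\bar G(g)+\varepsilon^2u(P_g-I)U_g+\varepsilon\dot g\,u\,\partial_gU_g
=\varepsilon\bar G(g)+O\big(\varepsilon^2g(1-g)\big).
\]
For small $\varepsilon$, it follows that $\Psi>0$ whenever $g>0$, and that $\dot\Psi\ge\tfrac12\varepsilon c_2g(1-g)$. As $\Psi$ is bounded, $g(1-g)$ is integrable over time. So the Lipschitz function $g(t)$ tends to $0$ or to $1$. If $g(0)>0$, the limit $0$ is impossible, because it would make the positive nondecreasing function $\Psi$ tend to zero.

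In the second case of the lemma, apply the same argument to $M-\Psi$. End of the proof.

\section*{Appendix 6: Proof of Theorem 5}

For $\theta=0$, the gain $G_M(k)$ does not depend on $g$. Taking $g=x=k/M$ in (\ref{approx}) gives, uniformly in $k$,
\[
G_M(k)=x(1-x)\big(s(x)+O(1/M)\big).
\]
Background deaths move $k$ up and down at the same rate $k(M-k)/(M-1)$. So the drift of $k$ is $\varepsilon G_M(k)$. Start from $k=1$, and let $t_k(\varepsilon)$ be the expected time spent in state $k$ before absorption. By Dynkin's formula,
\[
M\rho_C-1=\varepsilon\sum_{k=1}^{M-1}t_k(\varepsilon)\,G_M(k).
\]
The times $t_k(\varepsilon)$ are continuous at $\varepsilon=0$, where they take the neutral values $t_k(0)=(M-1)/(Mk)$. Therefore
\[
\lim_{M\to\infty}\lim_{\varepsilon\to0}\frac{M\rho_C-1}{\varepsilon}=\int_0^1(1-x)s(x)\,dx .
\]
Starting from $k=M-1$, the neutral times are $(M-1)/(M(M-k))$, and in the same way
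\[
\lim_{M\to\infty}\lim_{\varepsilon\to0}\frac{1-M\rho_N}{\varepsilon}=\int_0^1x\,s(x)\,dx .
\]
If $0<C<B$, Lemma 1 with $\Theta=1$ makes both integrals positive. If $C\ge B$ and the schedule contains help, Theorem 2b) makes both negative. End of the proof.

\end{document}
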